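# Single-Chirp Self-Calibration of Random MIMO-FMCW Radar Arrays with Nearly as Many Targets as Virtual Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Random sparse arrays give multiple-input multiple-output (MIMO) radar a wide aperture with few antennas, but their recovery guarantees assume a calibrated front end. We prove that, without noise, calibration is unnecessary for identifying the scene. Consider $L$ transmitters and $L$ receivers at random positions, with arbitrary unknown gains, phases, and invertible mutual coupling inside modules of $w$ elements. With probability one, a single chirp determines every on-grid scene with more than $w$ and at most $\kappa L^2$ targets, where $\kappa>0$ depends only on $w$. The only ambiguities are a common amplitude factor and a common shift of the spatial frequencies. The order $L^2$ is optimal even for a calibrated array, and the threshold $w$ is necessary. For arbitrary off-grid directions, the same holds up to $\kappa L^2/\log^9(2L)$ targets. The proofs use valuations and Ax's functional transcendence theorem.

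**Index Terms**—FMCW radar, identifiability, MIMO radar, mutual coupling, self-calibration, sparse linear arrays.

## I. Introduction

A MIMO radar with $N_T$ transmitters and $N_R$ receivers observes $N_TN_R$ virtual channels. Placing the elements at random in a sparse linear array (SLA) gives fine angular resolution with little hardware. Rai, Singh and Chattopadhyay [1] combined such arrays with random chirps in frequency-modulated continuous wave (FMCW) radar. Their guarantees assume perfect calibration. In their experiments, calibration errors harm the sparse estimators more than Fourier processing on a uniform array, and they list calibration-aware recovery and mutual coupling among the open issues.

A count of parameters suggests that the radar could calibrate itself. The unknown hardware contributes $O(N_T+N_R)$ parameters, against $N_TN_R$ measurements. However, the sensing matrix contains only $N_T+N_R$ random numbers, far fewer than the number of targets one hopes to identify. Results on generic sensing matrices therefore do not apply. This paper shows that, for balanced arrays, the count nevertheless gives the correct order on a grid, and the correct order up to logarithmic factors off the grid.

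### A. Prior Arts

For calibrated random arrays with $N_T=N_R=L$ and a grid of $G_\theta$ directions, the uniform guarantees of [1], [2] allow about $L/\log G_\theta$ targets. The non-uniform guarantees of [2], [3] allow about $L^2/\log^2G_\theta$ targets in one fixed scene. These results provide stable convex algorithms, which we do not.

Self-calibration based on the surplus of antenna pairs over antennas is standard practice in radio interferometry [4]. In array processing, the methods and guarantees of [5]–[7] use several snapshots. For an ordinary array with one unknown gain per channel, a single snapshot cannot suffice [6]. Single-snapshot guarantees exist for sensing matrices with independent random rows, with a measurement count proportional to the product of the sparsity and the number of calibration parameters [8]. Kech and Krahmer [9] obtain an optimal additive count, but for generic bilinear maps. We know of no earlier single-snapshot guarantee of near-optimal order for an uncalibrated MIMO array.

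Our tools include theorems of Ax [10], Kirby [11] and Rosenlicht [12]. Lemma 7 adapts a subtorus argument used for amoebas in [13]. The conditioning in Lemma 8 is an algebraic form of correlation rounding [14].

### B. Our contributions

**1) On-grid self-calibration:** One random array identifies all on-grid scenes with up to $\kappa L^2$ targets under unknown gains and phases. The bound does not depend on the grid or on the size of the calibration errors.

**2) Mutual coupling:** The guarantee survives arbitrary coupling within modules of $w$ elements, provided the scene has more than $w$ targets.

**3) Off-grid targets:** The grid can be removed at a polylogarithmic cost. No separation is required, and the directions may depend on the antenna positions.

**4) Limits:** Neither the order $L^2$ nor the threshold $w$ can be improved, and the usual uniform MIMO array fails with two targets.

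Section II gives the model, Section III states the guarantees, and Section IV concludes. The main proofs are in the appendices.

Throughout, $\log$ has base 2. Spans and dimensions of sets of complex numbers are taken over $\mathbb Q$ unless stated otherwise, and $\operatorname{trdeg}$ denotes transcendence degree.

## II. System Model

The normalized transmitter positions $\alpha$ and receiver positions $\beta$ are known, and are drawn independently from distributions without atoms. This includes the uniform distributions of [1]. Put $L=\min(N_T,N_R)$.

For one chirp and one range bin, the noise-free output of channel $(\alpha,\beta)$ in the model of [1] is $f(\alpha+\beta)$, where
$$f(t)=\sum_{k=1}^{K}a_ke^{s_kt},\qquad s_k=j2\pi\Omega_\theta^k .$$
The spatial frequency $\Omega^k_\theta$ is proportional to $\sin\theta_k$, and $a_k$ absorbs the Doppler phase. We merge targets with equal angles, so the *exponents* $s_k$ are distinct and $a_k\ne0$. We call $f$ a *scene* with $K$ terms. The proofs allow arbitrary complex exponents. A scene is *on-grid* if its exponents lie in an arithmetic progression, of any spacing, offset and length.

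Let $\mathbf M(f)=[f(\alpha+\beta)]_{\alpha,\beta}$. The uncalibrated radar measures
$$\mathbf Y=\mathbf G\,\mathbf M(f)\,\mathbf H^T .$$
The antennas on each side are partitioned into *modules* of $w$ elements, for instance by proximity. The unknown matrices $\mathbf G,\mathbf H$ are invertible and block diagonal, with one arbitrary $w\times w$ block per module. The case $w=1$ is that of unknown gains and phases.

**Remark 1 (Trivial ambiguity).** Multiplying $f(t)$ by $ce^{\delta t}$, with $c\neq0$, only rescales the rows and columns of $\mathbf M(f)$, and $\mathbf G,\mathbf H$ can absorb this. We call such scenes *equivalent*.

## III. Recovery Guarantees

Consider two explanations of the same data,
$$\mathbf G_1\mathbf M(f)\mathbf H_1^T=\mathbf G_2\mathbf M(\tilde f)\mathbf H_2^T. \tag{1}$$
Put $\mathbf G=\mathbf G_1^{-1}\mathbf G_2$ and $\mathbf H=\mathbf H_1^{-1}\mathbf H_2$, and retain $n=L/w$ modules on each side. A transmit module $I$ and a receive module $J$ form a *matched pair* for $(f,\tilde f)$ if the corresponding blocks satisfy
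$$\mathbf M_{IJ}(f)=\mathbf G_I\,\mathbf M_{IJ}(\tilde f)\,\mathbf H_J^T. \tag{2}$$
Under (1), all $n^2$ pairs are matched. When a block is diagonal, we denote its entries by $g_\alpha$ or $h_\beta$.

Appendix A defines *generic* arrays. The random array is generic with probability one, and every subarray of a generic array is generic.

### A. On-grid uniform recovery

**Proposition 1.** For every $w$ there is $\eta>0$ with the following property. Consider a generic array with $n$ modules on each side, and scenes $f,\tilde f$ that are not both zero. Suppose that

- together they have at most $\eta n^2$ terms;
- their exponents span a space of dimension at most $\eta n$;
- all but at most $\eta n^2$ pairs are matched.

Then $\tilde f\ne0$. If $f$ or $\tilde f$ has more than $w$ terms, there are also $c\ne0$, $\delta\in\mathbb C$, and at least $\eta n$ antennas on each side, all in modules with diagonal blocks, on which
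$$g_\alpha h_\beta=ce^{\delta(\alpha+\beta)}. \tag{3}$$

*Proof.* See Appendix B. ∎

**Theorem 1 (On-grid self-calibration).** For every $w$ there is $\kappa_1>0$ such that the following holds with probability one. Let $f,\tilde f$ be any on-grid scenes with at most $\kappa_1L^2$ terms each, where $f$ has more than $w$ terms. If (1) holds for some invertible block-diagonal $\mathbf G_1,\mathbf H_1,\mathbf G_2,\mathbf H_2$, then $f$ and $\tilde f$ are equivalent.

*Proof.* Since $\kappa_1L^2\ge2$, taking $\kappa_1$ small makes $n$ large. The exponents span a space of dimension at most 4, so Proposition 1 gives (3). By (2), the scene
$$F(t)=f(t)-ce^{\delta t}\tilde f(t)$$
vanishes on all virtual channels of a subarray with $\lceil\eta n\rceil$ antennas on each side. It has at most $2\kappa_1L^2$ terms, and its exponents span a space of dimension at most 5. If $F\neq0$, the scenes $(F,0)$ contradict the first assertion of Proposition 1, applied to this subarray with $w=1$. ∎

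### B. Off-grid uniform recovery

Off the grid, the exponents may span a space of dimension nearly $n^2$. The next result extracts a part of small dimension that is almost an ambiguity by itself. To *restrict* a scene to a set means to retain the terms whose exponents lie in that set.

**Proposition 2.** For every $w$ and $\eta>0$ there is $\kappa>0$ with the following property. On a generic array, let all $n^2$ pairs be matched for $(f,\tilde f)$. Suppose that the scenes together have at most $\kappa n^2/\log^9(2n)$ terms, and let $S\neq\emptyset$ be the set of their exponents. Then there is $S'\subseteq S$ with
$$|S'|\ge\min(|S|,2w+1),\qquad \dim\operatorname{span}S'\le\eta n,$$
such that all but at most $\eta n^2$ pairs are matched for the restrictions of $f,\tilde f$ to $S'$.

*Proof.* See Appendix C. ∎

**Theorem 2 (Off-grid self-calibration).** For every $w$ there is $\kappa_2>0$ such that, with probability one, the conclusion of Theorem 1 holds for all scenes $f,\tilde f$, on-grid or not, with at most
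$$\kappa_2L^2/\log^9(2L)$$
terms each, provided $f$ has more than $w$ terms.

*Proof.* Apply Proposition 2 with the $\eta$ of Proposition 1. Either $S'=S$ or $|S'|>2w$, so one of the restricted scenes has more than $w$ terms. Proposition 1 gives (3), and $F=f-ce^{\delta t}\tilde f$ again vanishes on a subarray with $\lceil\eta n\rceil$ antennas on each side. If $F\ne0$, apply Proposition 2 to $(F,0)$ on this subarray, with $w=1$. The resulting nonzero restriction of $F$ contradicts the first assertion of Proposition 1. ∎

**Remark 2 (One target).** For $w=1$, both theorems also cover a single target. Either $\tilde f$ also has one term, or we can exchange the two scenes.

**Remark 3 (Other chirps and range bins).** Equation (3) concerns only the hardware. The last step of each proof therefore applies, with the same $c$ and $\delta$, to every other chirp and range bin that obeys the same upper bound and, in Theorem 1, the grid condition. These need not contain more than $w$ targets. In particular, the Doppler phase history at each angle is determined up to one common factor.

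### C. Limits of self-calibration

**Proposition 3.**

1. If $K\ge N_TN_R/2+w+2$, every array, even if calibrated, confuses two inequivalent on-grid scenes with more than $w$ and at most $K$ terms.
2. If $2\le K\le w$, any two fixed $K$-term scenes almost surely satisfy (1) for suitable coupling matrices.
3. Let $\lambda$ be the wavelength and $N_R\geq2$. The uniform array with receiver spacing $\lambda/2$ and transmitter spacing $N_R\lambda/2$ confuses two targets with one when $w=1$.

*Proof.* 1) Take $N_TN_R+w+2$ points of a fine grid, with indices $1,2,4,8,\dots$. The first $N_TN_R+1$ steering vectors are linearly dependent. Split the dependence into two halves, and add the same targets at the last $w+1$ points to both. The resulting scenes have equal data and different supports. The supports are not translates, because the positive differences of powers of two are distinct.

2) In each module, the $w\times K$ steering matrices of both scenes almost surely have rank $K$. An invertible block maps one to the other, and the transmit blocks can also absorb the amplitudes.

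3) Two directions whose sines differ by $2/N_R$ have proportional transmit steering vectors. With amplitudes 1 and 2, the data matrix has rank one and no zero entry. A single target with suitable gains produces the same matrix. ∎

## IV. Summary

A balanced random MIMO array can identify as many on-grid targets without calibration as with it, up to a constant factor. Off the grid, the loss is at most polylogarithmic.

These are noise-free uniqueness theorems with small, unoptimized constants. They do not give an efficient algorithm or a bound on noise amplification. They also do not cover position errors, coupling between different modules, or independent errors on every virtual channel. We leave open whether the logarithmic factor in Theorem 2 can be removed.

## Appendix A: Generic Arrays

A derivation $\partial$ of the field $\mathbb C$ is *exponential* if $\partial(e^z)=e^z\partial z$ for all $z$. A set of positions is *free over* $Z\subset\mathbb C$ if, for each $\tau$ in the set, some exponential derivation has $\partial\tau=1$ and vanishes on $Z$ and on the other positions of the set. An array is *generic* if the set of all its positions is free over $\emptyset$.

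We use three published results.

**F1** [11, Theorem 1.1]. For finite $Z$, the numbers annihilated by all exponential derivations vanishing on $Z$ form the exponential algebraic closure of $Z$. This closure is countable, since it consists of coordinates of nonsingular, hence isolated, solutions of countably many systems of equations.

**F2** [10, Theorem 3]. Let $\Bbbk$ be the common kernel of a family of exponential derivations. If $y_1,\dots,y_d$ are $\mathbb Q$-linearly independent modulo $\Bbbk$, then $\operatorname{trdeg}_\Bbbk\Bbbk(y_1,\dots,y_d,e^{y_1},\dots,e^{y_d})\ge d$.

**F3** [12, Proposition 4]. Let $E\subset\mathbb C$ be a field, let $e_1,\dots,e_d\in E$ be $\mathbb Q$-linearly independent, and let $x_i\in\mathbb C^*$. If $\sum_i e_i\,dx_i/x_i=0$ in the space of differentials $\Omega_{\mathbb C/E}$, then every $x_i$ is algebraic over $E$.

Apply F1 to each position, conditionally on the others. Since the distributions have no atoms, the array is almost surely generic. Fix the corresponding derivations, and let $\Bbbk$ be their common kernel. The positions are algebraically independent over $\Bbbk$, as one sees by differentiating a relation of least degree.

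**Lemma 1.** Let the array be generic.

(a) If $|Z|=q$, deleting at most $q$ positions leaves a set that is free over $Z$.

(b) Let $\tau_1,\dots,\tau_l$ be free over $Z$. Let $\Phi(z)=\sum_\nu c_\nu e^{\sigma_\nu\cdot z}$ be a finite sum on $\mathbb C^l$ whose coefficients and exponents are built from $Z$ and $\mathbb Q$ by field operations and exponentiation. If $\Phi(\tau_1,\dots,\tau_l)=0$, then $\Phi\equiv0$.

*Proof.* (a) The linear combinations of the fixed derivations that vanish on $Z$ form a subspace of codimension at most $q$. Such a subspace projects onto all but at most $q$ of the coordinates.

(b) Applying the derivations repeatedly shows that all partial derivatives of $\Phi$ vanish at $(\tau_1,\dots,\tau_l)$. ∎

Suppose that some positions are free over a basis $\gamma_1,\dots,\gamma_r$ of a $\mathbb Q$-space $\Gamma\subset\mathbb C$. By (b), the numbers $e^{\gamma_i\tau}$ for these positions are algebraically independent over $\mathbb Q$. Also, every square matrix $[e^{s\tau}]$ with distinct $s\in\Gamma$ and distinct such positions is nonsingular.

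## Appendix B: Proof of Proposition 1

Lemmas 2 and 3 describe ambiguities with only $O(n)$ terms. Lemma 4 will let each group of transmitters eliminate order $n$ terms from a larger ambiguity.

### A. Preliminaries

**Lemma 2.** Let $\varphi,\tilde\varphi$ be scenes, not both zero, with at most $\mu$ terms together. Fix three transmitters $\alpha_1,\alpha_2,\alpha_3$ and a nonzero $g\in\mathbb C^3$. Suppose that more than $2\mu+6$ receivers satisfy
$$\varphi(\alpha_i+\beta)=g_ih_\beta\,\tilde\varphi(\alpha_i+\beta)\quad(i=1,2,3),\qquad h_\beta\ne0 .$$
Then $\tilde\varphi\ne0$. For some $\delta$, the vector $g$ is proportional to $(e^{\delta\alpha_i})_i$, and $h_\beta e^{-\delta\beta}$ is constant on all but at most $2\mu+6$ of these receivers.

*Proof.* Delete at most $2\mu+6$ receivers so that the rest are free over the amplitudes, the exponents, the $g_i$ and the $\alpha_i$. Assume $g_1\ne0$. If either scene were zero, Lemma 1(b) would make the other zero, so both are nonzero.

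The identity
$$g_1\varphi(\alpha_i+z)\tilde\varphi(\alpha_1+z)=g_i\varphi(\alpha_1+z)\tilde\varphi(\alpha_i+z)$$
holds at a free receiver, hence for all $z$. The meromorphic function $\rho=\varphi/\tilde\varphi$ thus satisfies $\rho(z+\alpha_i-\alpha_1)=(g_i/g_1)\rho(z)$. Consequently $\rho'/\rho$ has two real periods with irrational ratio, and equals a constant $\delta$. This gives the claim about $g$. At each free receiver, $h_\beta=\rho(\alpha_1+\beta)/g_1$. ∎

Write $\varphi(J)\in\mathbb C^w$ for the values of $\varphi$ at the positions of a module $J$.

**Lemma 3.** Let $(\varphi_\nu,\tilde\varphi_\nu)$, $0\le\nu\le w$, be linearly independent pairs of scenes whose amplitude vectors are supported on a common set of at most $q$ terms. If more than $(w+2)q$ receive modules satisfy $\varphi_\nu(J)=\mathbf H_J\tilde\varphi_\nu(J)$ for all $\nu$, then one of their blocks $\mathbf H_J$ is diagonal.

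*Proof.* By Lemma 1(a), one of these modules has positions $\beta_1,\dots,\beta_w$ free over all amplitudes and exponents. Put $\Phi=(\varphi_\nu)_\nu$ and $\tilde\Phi=(\tilde\varphi_\nu)_\nu$.

If a combination of the $\tilde\varphi_\nu$ is zero, the same combination of the $\varphi_\nu$ vanishes at $\beta_1$, hence identically. So the $\tilde\varphi_\nu$ are independent, and the values of $\tilde\Phi$ span $\mathbb C^{w+1}$. By Lemma 1(b), the vectors $\tilde\Phi(\beta_l)$ are independent.

The determinant $\det[\Phi(z_1),\tilde\Phi(z_1),\dots,\tilde\Phi(z_w)]$ vanishes at $(\beta_1,\dots,\beta_w)$, hence identically. By multilinearity, $\Phi(z)\wedge\tilde\Phi(z)=0$ for all $z$. The unique expansion $\Phi(\beta_l)=\sum_{l'}[\mathbf H_J]_{ll'}\tilde\Phi(\beta_{l'})$ therefore contains only the term $l'=l$. ∎

For a valuation $v:\mathbb C\to\mathbb R\cup\{\infty\}$, the *level* of a nonzero vector is the least valuation of its entries. Its *reduction* is obtained by dividing by a scalar of that valuation and passing to the residue field.

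**Lemma 4.** Let $\mathbf A_1,\dots,\mathbf A_m$ have nonzero columns indexed by a set $\mathcal K$. For each $b$, let $v_b$ be a valuation that is trivial on a field $\mathbb F_b$ containing the entries of $\mathbf A_1,\dots,\mathbf A_{b-1}$. Suppose that, with respect to $v_b$,

(i) at most $w+1$ columns of $\mathbf A_b$ share a level;

(ii) any set of at most $\mu$ reduced columns of $\mathbf A_b$ is linearly independent.

If $m(\mu-w)\ge|\mathcal K|$, the matrices have no common nonzero null vector.

*Proof.* Suppose that $\mathbf a\ne0$ is supported on $\mathcal K'\subseteq\mathcal K$ and annihilated by $\mathbf A_1,\dots,\mathbf A_b$. Let $\mathcal E\subseteq\mathcal K'$ be the largest union of lowest levels of $\mathbf A_b$ having at most $\mu$ elements. By (i), either $\mathcal E=\mathcal K'$ or $|\mathcal E|\ge\mu-w$.

Let $\mathcal N$ be the space of vectors supported on $\mathcal K'$ and annihilated by $\mathbf A_1,\dots,\mathbf A_{b-1}$. It is defined over $\mathbb F_b$. Suppose that restriction to $\mathcal E$ is injective on $\mathcal N$. Then each $a_k$ is an $\mathbb F_b$-linear combination of the coordinates in $\mathcal E$, so
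$$v_b(a_k)\ge\min_{l\in\mathcal E}v_b(a_l).$$
All summands of least level in $\mathbf A_b\mathbf a=0$ are therefore indexed by $\mathcal E$. Reducing this equation contradicts (ii).

Hence $\mathcal N$ contains a nonzero vector supported on $\mathcal K'\setminus\mathcal E$. Repeating for $b=m,\dots,1$ empties the support, a contradiction. ∎

### B. Construction of the valuations

Put
$$m=\Big\lfloor\frac{n}{40w^2}\Big\rfloor,\qquad \mu=\Big\lfloor\frac{m}{10(w+2)^2}\Big\rfloor,\qquad \epsilon=\frac1{6w+6}.$$
We take $\eta$ small in terms of $w$. Let $\mathcal K$ index the terms of $f$ and, separately, those of $\tilde f$. Since $1\le|\mathcal K|\le\eta n^2$, the number $n$ is large and $m(\mu-w)\ge|\mathcal K|$.

Let $\Gamma$ be a space of dimension at most $\eta n+1$ containing all exponents, with basis $\gamma_1,\dots,\gamma_r$. Delete at most $r$ modules so that the remaining positions are free over this basis. Fix any set $\mathcal J$ of $m$ remaining receive modules. Call a remaining transmit module *good* if it is unmatched with at most $\epsilon m$ members of $\mathcal J$. At least $n-r-\eta n^2/(\epsilon m)\ge n/2$ modules are good.

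Arrange good modules into at least $\lfloor n/6\rfloor$ disjoint *groups*, either all singletons or all triples. We select $m$ groups one at a time.

Suppose that $b-1$ have been selected. Let $\mathbb F$ be generated by the block entries and the numbers $e^{\gamma\tau}$, $\gamma\in\Gamma$, of these groups and of the modules in $\mathcal J$. All the numbers $e^{\gamma_i\tau}$ are algebraically independent, and at most $4w^2m$ block entries have been adjoined. So all but at most $4w^2m$ unselected groups have their numbers $e^{\gamma_i\alpha}$ algebraically independent over $\mathbb F$. Since $5w^2m\le n/8$, we can select such a group as group $b$.

Fix a position $\alpha^{(b)}$ in it. Obtain $\mathbb F_b$ from $\mathbb F$ by adjoining $e^{\gamma(\alpha-\alpha^{(b)})}$ for all $\alpha$ in the group and all $\gamma\in\Gamma$. The $r$ numbers $e^{\gamma_i\alpha^{(b)}}$ remain algebraically independent over $\mathbb F_b$. Assign them $\mathbb Q$-linearly independent real values, and extend this to a valuation $v_b$ of $\mathbb C$ that is trivial on $\mathbb F_b$. Then
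$$s\longmapsto v_b\big(e^{s\alpha^{(b)}}\big)\quad\text{is injective on }\Gamma. \tag{4}$$

Let $\mathcal J_b\subseteq\mathcal J$ consist of the modules matched with every module of group $b$. Define $\mathbf u_k=(e^{s_k\alpha})_\alpha$ on the group and $\mathbf v_k=(e^{s_k\beta})_\beta$ on $\mathcal J_b$. Put
$$(\boldsymbol\xi_k,\boldsymbol\psi_k)=\begin{cases}(\mathbf u_k,\ \mathbf v_k)&\text{for terms of }f,\\ (\mathbf G\mathbf u_k,\ -\mathbf H\mathbf v_k)&\text{for terms of }\tilde f,\end{cases}$$
with $\mathbf G,\mathbf H$ restricted to these modules. By (2), the amplitudes satisfy
$$\sum_{k\in\mathcal K}a_k\,\boldsymbol\xi_k\otimes\boldsymbol\psi_k=0\qquad\text{for every }b. \tag{5}$$

### C. Unknown gains

**Claim.** Let $w=1$, and assume the hypotheses of Proposition 1 with $\eta$ small. Then $\tilde f\ne0$, and for some $\delta$ the number $h_\beta e^{-\delta\beta}$ is constant on at least $n/100$ receivers. If $g_\alpha e^{-\delta_0\alpha}$ is constant on all transmitters, one can take $\delta=\delta_0$.

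*Proof.* Use triples as groups, and include $\delta_0$ in $\Gamma$ if it is given. Let $\mathbf A_b$ have the columns in (5). By (4), each level contains at most one column from each scene. Since the amplitude vector is a common null vector, condition (ii) of Lemma 4 fails for some $b$.

Let $\alpha_1=\alpha^{(b)},\alpha_2,\alpha_3$ be the positions of this group, and let $\bar g\ne0$ be the reduction of its gain vector. The reduced columns have entries
$$e^{s_k(\alpha_i-\alpha_1+\beta)}\qquad\text{or}\qquad-\bar g_ih_\beta e^{s_k(\alpha_i-\alpha_1+\beta)}.$$
The field $\mathbb F_b$ is countable, so $\mathbb F_b(\bar g)$ embeds in $\mathbb C$ over $\mathbb F_b$. A dependence among at most $\mu$ reduced columns then gives the hypothesis of Lemma 2 on $\mathcal J_b$, with gain vector $\bar g$. Here $|\mathcal J_b|\ge3m/4$ and $2\mu+6\le m/4$. Lemma 2 shows that $\tilde f$ has a term and supplies at least $m/2\ge n/100$ receivers.

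If $\delta_0$ is given, the ratios of the three gains lie in $\mathbb F_b$, so $\bar g$ is proportional to $(e^{\delta_0\alpha_i})_i$. Hence $e^{(\delta-\delta_0)(\alpha_i-\alpha_1)}=1$ for $i=2,3$. The two differences have irrational ratio, so $\delta=\delta_0$. ∎

### D. Proof of the proposition

Passing to a square subarray of proportional size multiplies $\eta$ by a constant, so the Claim applies to such subarrays when $\eta$ is small.

If $\tilde f=0$, we may replace all blocks by identities. Retaining one antenna per module then contradicts the Claim. Thus $\tilde f\ne0$.

*Case 1: at least half of the blocks on each side are diagonal.* Retain one antenna from each of $\lceil n/2\rceil$ such modules on each side. The Claim, with the two sides exchanged, gives at least $n/200$ transmitters on which $g_\alpha e^{-\delta_0\alpha}$ is constant for some $\delta_0$. Apply the Claim again to these transmitters and equally many receivers. This gives (3) on at least $n/20000$ antennas on each side.

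*Case 2: on one side, more than half of the blocks are not diagonal.* We show that both scenes then have at most $w$ terms. By symmetry, take this side to be the receivers. Choose $\mathcal J$ among the modules with nondiagonal blocks, and use singletons as groups.

Read a vector in $\mathbb C^{\mathcal K}$ as a pair of scenes $(\varphi,\tilde\varphi)$. Call it a *relation* if $\varphi(J)=\mathbf H_J\tilde\varphi(J)$ for all but at most $\epsilon m$ modules of $\mathcal J$. Any $w+1$ relations hold together on at least $m/2>(w+2)(w+1)\mu$ modules. By Lemma 3,
$$\text{no set of at most }(w+1)\mu\text{ terms supports }w+1\text{ independent relations.} \tag{6}$$

Start with $\mathcal W=\emptyset$. Whenever a relation has between 1 and $\mu$ nonzero coordinates outside $\mathcal W$, add them to $\mathcal W$. The relations used are independent, so by (6) the process stops after at most $w$ steps. Thus $|\mathcal W|\le w\mu$.

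For each $b$, choose a matrix $\boldsymbol\Pi_b$, over the field generated by the entries of the $\boldsymbol\psi_k$, whose kernel is spanned by $\{\boldsymbol\psi_k:k\in\mathcal W\}$. By the stopping rule, any set of at most $\mu$ vectors $\boldsymbol\Pi_b\boldsymbol\psi_k$ with $k\notin\mathcal W$ is independent. Let $\mathbf A_b$ have columns $\boldsymbol\xi_k\otimes\boldsymbol\Pi_b\boldsymbol\psi_k$, $k\notin\mathcal W$. The second factors are defined over $\mathbb F_b$ and the first factors have nonzero reductions, so Lemma 4(ii) holds.

To check (i), let $I$ be the module of group $b$ and write $\mathbf u_k=e^{s_k\alpha^{(b)}}\mathbf z_k$, with $\mathbf z_k\in\mathbb F_b^w$. Any $w$ of the vectors $\mathbf z_k$ from $\tilde f$ are independent, so the nonzero reduction of $\mathbf G_I$ annihilates at most $w-1$ of them. For the other terms of $\tilde f$, the level is $v_b(e^{s_k\alpha^{(b)}})$ plus the level of $\mathbf G_I$. By (4), a level contains at most $1+1+(w-1)$ columns.

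Lemma 4 and (5) now give $\mathcal K=\mathcal W$. Each antenna $\alpha$ in a good module $I$ supplies the relation
$$\Big(f(\alpha+\cdot),\ \sum_{\alpha'\in I}[\mathbf G_I]_{\alpha\alpha'}\tilde f(\alpha'+\cdot)\Big).$$
Take the $2w$ relations from two good modules. The blocks are invertible, and square matrices $[e^{s\alpha}]$ are nonsingular. If either scene had more than $w$ terms, these relations would span a complex space of dimension at least $w+1$. This contradicts (6). ∎

## Appendix C: Proof of Proposition 2

### A. Preliminaries

In this subsection, $C$ denotes constants depending only on $w$. Let $f,\tilde f$ have at most $K\le n^2$ terms together, with exponents spanning a space $\Gamma$ of dimension $r\le K$. Let $B_0$ be the field generated by their amplitudes and all block entries.

Put $V=\sum_\tau\Gamma\tau$, summed over the $2nw$ positions. For a subspace $U\subseteq V$, let $B(U)$ be the algebraic closure of $B_0(e^u:u\in U)$, and define
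$$D(U)=\dim U-\operatorname{trdeg}_{B_0}B(U).$$
The function $D$ is nonnegative and increasing under inclusion.

**Lemma 5.** $D(V)\le C(K+n)$.

*Proof.* Let $\mathbb Q(\tau)$ be the field generated by the positions. They are algebraically independent over $\Bbbk$, so $\mathbb Q$-independent elements of $\Bbbk$ remain independent over $\mathbb Q(\tau)$. Since $V$ lies in the $\mathbb Q(\tau)$-span of $\Gamma$, we get $\dim(V\cap\Bbbk)\le r$.

Apply F2 to a basis of $V$ modulo $V\cap\Bbbk$. The elements of $V$ have total transcendence degree at most $r+2nw$. Their exponentials therefore have transcendence degree at least $\dim V-2r-2nw$ over $\mathbb Q$. Finally, $\operatorname{trdeg}_{\mathbb Q}B_0\le K+2nw^2$. ∎

The sum defining $V$ need not be direct, because the exponents may depend on the positions. It is nearly direct on a small random subarray.

**Lemma 6.** Choose $p\geq1$ modules on each side uniformly at random, and let $U=\sum\Gamma\tau$ over their positions. Then
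$$\mathbb E[\,2pwr-\dim U\,]\le Crp^2\log(2n)/n .$$

*Proof.* We use the standard edge-isoperimetric bound: among $N$ points, at most $\frac12N\log N$ unordered pairs differ by a member of a given linearly independent set. To prove it, extend that set to a basis, split the points by a threshold in a nonconstant coordinate, and induct. The crossing pairs form a matching, so their number is at most the size of the smaller part.

Choose a $\mathbb Q(\tau)$-basis for the $\mathbb Q(\tau)$-span of $\Gamma$ and clear denominators. This identifies $\Gamma$ with a subspace of a free module over the polynomial ring in the positions. Fix a monomial order, and let $\mathcal A$ be the set of the $r$ leading monomials of $\Gamma$. We regard monomials as lattice points.

The dimension of $U$ is at least the number of distinct products $a\tau$ with $a\in\mathcal A$ and $\tau$ chosen. Call $\tau'\ne\tau$ a *rival* of $(a,\tau)$ if $a\tau/\tau'\in\mathcal A$. Then $2pwr-\dim U$ is at most the number of pairs $(a,\tau)$ for which both $\tau$ and some rival are chosen.

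Put $\ell=\log(r+2nwr)\le C\log(2n)$. Let $\mathcal B$ be the set of monomials with at least $\ell$ representations as $a\tau$, and let $N_{\mathcal B}$ count these representations. The isoperimetric bound on $\mathcal A\cup\mathcal B$ gives
$$N_{\mathcal B}\le\tfrac12(r+|\mathcal B|)\ell\le\tfrac12r\ell+\tfrac12N_{\mathcal B},$$
so $N_{\mathcal B}\le r\ell$.

For two fixed slots in a module, the exponent vectors of $\tau/\tau'$ in different modules are independent. Hence at most $w^2r\log r$ pairs $(a,\tau)$ have a rival in the module of $\tau$.

Each of these $Cr\log(2n)$ exceptional pairs is counted with probability at most $p/n$. Each of the at most $2nwr$ other pairs has fewer than $\ell$ rivals, all in other modules, and is counted with probability at most $\ell(p/n)^2$. Summing proves the lemma. ∎

**Lemma 7.** Let $B\subset\mathbb C$ be algebraically closed, and let $x,y:\Gamma\to\mathbb C^*$ be homomorphisms. Suppose that $B(x(\Gamma))$ and $B(y(\Gamma))$ are algebraically independent extensions of $B$, with transcendence degrees at least $r-d$ and $r-d'$. Put $z=xy$. Then there is a subspace $\Lambda\subseteq\Gamma$ with $\dim\Lambda\le d+d'$ such that, in every finite equation $\sum_sb_sz(s)=0$ with $b_s\in B$, the sum over each coset of $\Lambda$ vanishes.

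*Proof.* Let $\mathcal C$ be the kernel of the linear map $d\log z:\Gamma\otimes_{\mathbb Q}\mathbb C\to\Omega_{\mathbb C/B}$. Let $\Lambda$ be the smallest $\mathbb Q$-subspace with $\mathcal C\subseteq\Lambda\otimes\mathbb C$, and let $E$ be the algebraic closure of $B(z(\Lambda))$.

In characteristic zero, the rank of a family of differentials equals the corresponding transcendence degree. So the values of $z$ on a basis of a complement of $\Lambda$ are algebraically independent over $E$. This proves the assertion about cosets.

The space $\mathcal C$ has a basis in $\Lambda\otimes E$. Write a basis vector as $\sum_i\lambda_i\otimes e_i$, with $\lambda_i\in\Lambda$ and $\mathbb Q$-independent $e_i\in E$. By independence of the two extensions, the images of $d\log x$ and $d\log y$ meet only in zero. Hence
$$\sum_ie_i\,d\log x(\lambda_i)=0,$$
first in $\Omega_{\mathbb C/B}$ and therefore in $\Omega_{\mathbb C/E}$. By F3, every $x(\lambda_i)$ lies in $E$.

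By minimality, the $\lambda_i$ from all basis vectors span $\Lambda$. Thus $E$ contains $x(\Lambda)$, and also $y(\Lambda)$. It follows that
$$(\dim\Lambda-d)+(\dim\Lambda-d')\le\operatorname{trdeg}_BE\le\dim\Lambda ,$$
which is the required bound. ∎

Say that $\Lambda\subseteq\Gamma$ *splits* a pair of modules if the following holds: if the pair is matched for $(f,\tilde f)$, then it is matched for their restrictions to each coset of $\Lambda$.

**Lemma 8.** Let $0<\varepsilon<1$ and $1\le p\le n$, with $D(V)\le\varepsilon p^2$. All but at most $2\varepsilon n^2$ pairs are split by a subspace, depending on the pair, of dimension at most
$$\frac C\varepsilon\Big(\frac{rp\log(2n)}n+\frac{K+n}p\Big). \tag{7}$$

*Proof.* Choose random ordered lists of $p$ distinct modules on each side. Let $T_i$ and $R_j$ be the sums of $\Gamma\tau$ over the $i$th transmit module and the $j$th receive module. Write $T=\sum_iT_i$ and $R=\sum_jR_j$, with the natural notation for partial sums.

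*Independence.* Define
$$Q_i=T_i\cap(T_{<i}+R),\qquad U_{ij}=T_{<i}+Q_i+R_{\le j},$$
and let $t_{ij}$ be the transcendence degree of $\exp T_i$ over $B(U_{ij})$. These integers are nonincreasing in $j$. We have $t_{i0}\le\dim T_i-\dim Q_i$ and $U_{ip}=T_{<i}+R$. Hence
$$t_{i0}-t_{ip}\le D(T_{\le i}+R)-D(T_{<i}+R).$$
Summing over $i$ shows that $t_{i,j-1}=t_{ij}$ for all but at most $D(V)\le\varepsilon p^2$ index pairs. When equality holds, $\exp T_i$ and $\exp R_j$ generate algebraically independent extensions of $B(U_{i,j-1})$.

*Transcendence degrees.* Let $wr-d_i$ be the transcendence degree of $\exp T_i$ over $B(T_{<i}+R)$. Let $wr-d'_j$ be that of $\exp R_j$ over $B(T+R_{<j})$. By the tower law, both $\sum_id_i$ and $\sum_jd'_j$ are at most
$$2pwr-\dim(T+R)+D(V).$$
Choose $i,j$ uniformly. Lemmas 5 and 6 and Markov's inequality show that $d_i+d'_j$ exceeds (7) with probability at most $\varepsilon$.

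*Splitting.* Suppose that $t_{i,j-1}=t_{ij}$. Choose positions $\alpha_0,\beta_0$ in the two modules, and put $x(s)=e^{s\alpha_0}$ and $y(s)=e^{s\beta_0}$. Adjoin to $B(U_{i,j-1})$ all numbers $e^{s(\alpha-\alpha_0)}$ and $e^{s(\beta-\beta_0)}$, $s\in\Gamma$, from these modules, and let $B$ be the algebraic closure.

We have adjoined elements from each of two independent extensions, so $x(\Gamma)$ and $y(\Gamma)$ remain independent over $B$. The elements adjoined on each side have transcendence degree at most $(w-1)r$. Also, $U_{i,j-1}$ lies in both $T_{<i}+R$ and $T+R_{<j}$. Thus $x(\Gamma)$ and $y(\Gamma)$ have transcendence degrees at least $r-d_i$ and $r-d'_j$ over $B$.

Each entry of (2) has the form $\sum_sb_sx(s)y(s)=0$, where $b_s\in B$ collects the terms with exponent $s$. Lemma 7 gives a splitting subspace of dimension at most $d_i+d'_j$. The selected pair is uniformly distributed over all $n^2$ pairs, and the total failure probability is at most $2\varepsilon$. ∎

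### B. Proof of the proposition

Constants may now also depend on $\eta$. Let $K\le\kappa n^2/\log^9(2n)$ be the total number of terms, and put
$$\varepsilon=\frac{\eta}{2(2w+3)\log(2n)},\qquad p=\Big\lfloor\frac n{C_1\log^4(2n)}\Big\rfloor .$$
We may assume $\eta<1$. Choose $C_1$ large and then $\kappa$ small, which also forces $n$ to be large. Lemma 5 gives $D(V)\le\varepsilon p^2$, both for the original scenes and for all their restrictions.

Suppose that the current exponent set $S$ spans a space of dimension $r>\eta n$. We show how to halve $r$ while losing few matched pairs.

Let $\Lambda_{IJ}$ be the subspaces from Lemma 8, with $\Lambda_{IJ}=0$ for the exceptional pairs. Start with $\Lambda_*=0$, and consider the $N$ cosets of $\Lambda_*$ that meet $S$. A pair $(I,J)$ *isolates* such a coset if none of the others is congruent to it modulo $\Lambda_*+\Lambda_{IJ}$.

If some pair fails to isolate more than $\varepsilon N$ cosets, replace $\Lambda_*$ by $\Lambda_*+\Lambda_{IJ}$. This multiplies $N$ by at most $1-\varepsilon/2$. The process stops after at most $2\varepsilon^{-1}\ln K$ steps, and (7) gives
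$$\dim\Lambda_*\le C\log^3(2n)\Big(\frac{rp\log(2n)}n+\frac{K+n}p\Big)\le\frac r4 .$$
Here the choice of $C_1$ bounds the first contribution by $r/8$, and the choice of $\kappa$ bounds the second by $\eta n/8$.

Every pair now isolates all but at most $\varepsilon N$ cosets, and $N\ge r-\dim\Lambda_*\ge2w+1$. By averaging, there are $2w+1$ cosets that are simultaneously isolated by all but at most $(2w+1)\varepsilon n^2$ pairs. Replace $S$ by its intersection with their union. The new set has at least $2w+1$ elements and spans a space of dimension at most $r/4+2w+1\le r/2$.

For a pair that isolates these cosets, the new set is the intersection of the old one with a union of $\Lambda_{IJ}$-cosets. If the pair was matched and was not exceptional in Lemma 8, it remains matched. At most $(2w+3)\varepsilon n^2$ matched pairs are therefore lost.

After at most $2\log(2n)$ repetitions, the dimension is at most $\eta n$. By the choice of $\varepsilon$, at most $\eta n^2$ pairs have been lost in total. ∎
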